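# Efficiency of the VCG Mechanism with Convex Bids and Nonconvex Costs under Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requiring convex bids protects the Vickrey-Clarke-Groves (VCG) mechanism against shill bidding within a reserve product. Plants with start-up costs or indivisible offers can then no longer report their costs, and we bound the resulting loss of efficiency in equilibrium. Each of $N$ plants supplies at most $\Delta$ units of one product and has an independent private cost within $\gamma$ of its convex envelope. Demand is hidden from the plants. For one product and Laplace demand of scale $\sigma\ge2\Delta$, the expected cost exceeds the optimum by at most $\gamma(3+5N\Delta^2/\sigma^2)$. This holds in every Bayes-Nash equilibrium if the operator's convex second-stage cost is differentiable, and otherwise after a dominance-based restriction on bids. Uncertainty of order $\Delta\sqrt N$ thus limits the loss of the whole market to a constant multiple of one plant's nonconvexity. Explicit equilibria that obey the restriction show that no smaller order suffices. The upper bound extends, with other constants, to demand with a Lipschitz log-density and to several products coupled by a stochastic linear program.

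**Keywords:** Electricity markets, control reserves, game theory, nonconvex costs, price of anarchy.

## 1. Introduction

The cost of providing power or control reserves is rarely convex. A plant pays to start, and in the Swiss reserve market it submits indivisible, mutually exclusive offers. The Transmission System Operator (TSO) must decide how much of this structure the bids may express. The choice matters in practice; see Reguant (2014).

Sessa, Walton and Kamgarpour (2017) studied the VCG mechanism for this market. They showed that indivisible offers make shill bidding profitable, and that increasing marginal bids remove this possibility. Karaca et al. (2019) extended the result to polymatroid constraints, and Karaca and Kamgarpour (2018) bounded the gains from manipulation in other cases. These works build on Ausubel and Milgrom (2006), and they suggest a simple market rule: use VCG and admit only convex bids.

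However, a rule on bids does not change costs. Once the true cost is not an admissible bid, the usual proof that VCG is efficient no longer applies. The objective of this paper is to determine how much efficiency remains.

Without incentives, the answer is classical. By the Shapley-Folkman lemma, replacing costs by their convex envelopes changes the optimum by a multiple of one plant's nonconvexity, whatever the number of plants (Starr, 1969; Aubin and Ekeland, 1976). A strategic plant, however, need not bid its envelope, because it loses money when it is only partly accepted. If every plant shades its bid for this reason, the errors can add up.

Earlier equilibrium results do not settle this issue. Dütting et al. (2013) and Babaioff et al. (2014) analyze VCG with restricted bids and obtain constant or logarithmic factors for complement-free valuations. Milgrom and Watt (2022) design linear pricing mechanisms for nonconvex markets that are approximately truthful when the market is large. Closest to our work, Swinkels (2001), Feldman et al. (2016) and Cole and Tao (2016) show that uncertain supply or participation makes standard auctions efficient in the large-market limit. We take from them the idea that noise restores efficiency. Our bounds are additive, hold in finite markets with market power, and vanish when costs are convex. No bound of this type is possible for pay-as-bid or uniform pricing, which can be inefficient even without nonconvexities (Ausubel et al., 2014).

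We assume that each of $N$ plants supplies one product, has capacity at most $\Delta$ and has nonconvexity at most $\gamma$. Demand has a $\kappa$-Lipschitz log-density, and $\theta=\kappa\Delta\le1/2$. Our contributions are the following.

- Theorem 1 shows that a plant never needs to bid marginal prices further than $\gamma\kappa$ from those of its envelope. We call such bids *prudent*.
- Theorem 2 bounds the loss in equilibria with prudent bids, and in all Bayes-Nash equilibria if the second-stage cost is differentiable. For independent costs, one product and Laplace demand, the loss is $O(\gamma(1+N\theta^2))$. The individual errors, each of order $\gamma\theta$, cancel to first order. The theorem also covers network constraints and learning bidders.
- Theorem 3 gives matching equilibria. For one product, Laplace demand and even $N$, the worst loss with independent costs and prudent bids is $\Theta(\gamma(\min\{1,N\theta\}+N\theta^2))$.

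The proofs use three known ideas. Uncertain demand disciplines a whole supply curve (Klemperer and Meyer, 1989). Nonmonotone marginal costs can be ironed (Myerson, 1981). Unilateral deviations can be summed to bound welfare (Roughgarden, 2015). The new step is a deviation whose gain pays for its own risk of partial acceptance.

Section 2 introduces the market. Section 3 proves the upper bounds and applies them to two-stage markets. Section 4 shows that they are tight.

## 2. Electricity auction market setup

There are $N$ participants and $d$ products, such as reserve types or locations. Participant $j$ supplies a volume $x_j\in[0,s_j]$ of product $a(j)$, where $s_j\le\Delta$. We write $z(x)\in\mathbb R^d$ for the vector of total volumes.

The true cost $c_j:[0,s_j]\to\mathbb R_+$ is lower semicontinuous, with $c_j(0)=0$. Its convex envelope $\hat c_j$ is assumed Lipschitz, and

$$w_j:=c_j-\hat c_j\le\gamma .$$

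For a start-up cost plus a convex running cost, $\gamma$ can be taken to be the start-up cost. For conditional offers, $c_j(q)$ is the cost of the cheapest offer of volume at least $q$.

The TSO has a demand $M\in\mathbb R^d$. Covering a remainder $y$ in the second stage costs $D(y)$, where $D:\mathbb R^d\to\mathbb R$ is convex and Lipschitz. A single-stage auction with price cap $\Lambda$ has $D(y)=\Lambda\max\{y,0\}$. The social cost is

$$J(x;M)=\sum_jc_j(x_j)+D(M-z(x)),$$

and its minimum is $J^\star(M)$. We define $\hat J$ and $\hat J^\star$ in the same way from the envelopes, so that $\hat J^\star\le J^\star$.

### 2.1 The VCG mechanism with convex bids

A bid is a convex Lipschitz function $b_j$ on $[0,s_j]$ with $b_j(0)=0$. Capacity can be withheld by bidding a high price. The TSO solves

$$B(M)=\min_x\ \sum_jb_j(x_j)+D(M-z(x)). \tag{1}$$

Ties are broken by priority: $x_1$ is made as large as possible, then $x_2$, and so on. Let $B_{-j}$ be the optimal value without $j$. Participant $j$ is paid $B_{-j}(M)-B(M)+b_j(x_j)$, and its utility is this payment minus $c_j(x_j)$.

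The function $B$ is convex, so the price vector $\lambda=\nabla B(M)$ exists for almost every $M$. At such $M$,

$$\lambda\in\partial D(M-z(x)),\qquad x_j\in\arg\max_q\{\lambda_{a(j)}q-b_j(q)\}. \tag{2}$$

For a convex bid $b$, let $S_b^-(p)$ and $S_b^+(p)$ be the smallest and largest maximizers of $pq-b(q)$. They are the lengths of the intervals $\{b'<p\}$ and $\{b'\le p\}$. We write $\hat S_j^\pm$ when $b=\hat c_j$. The maximizers for $\hat c_j$ form the convex hull of the maximizers for $c_j$. Hence

$$w_j(\hat S_j^\pm(p))=0\quad\text{for all }p. \tag{3}$$

Fix the rivals of $j$ and all demands except $m=M_{a(j)}$. Let $V(r)$ be the value of $B_{-j}$ when $m$ is replaced by $r$. Then $V$ is convex and Lipschitz, the volume $x_j$ minimizes $b_j(q)+V(m-q)$, and the payment is $V(m)-V(m-x_j)$.

The protection against shill bidding does not depend on true costs. Suppose that $j$ uses several identities in its product, with accepted volumes $q_k$, and put $r=m-\sum_kq_k$. Their total payment is at most

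$$\sum_k\big(V(r+q_k)-V(r)\big)\le V(m)-V(r).$$

Apart from priority in ties, one merged bid obtains the same volume and is paid the right-hand side. We therefore give each participant one bid.

**Example 1.** The TSO is known to need 800 MW, with a price cap of 1,000 CHF/MW. Eight plants have a capacity of 200 MW each. Four incumbents incur 40,000 CHF for any positive volume, and four entrants incur 4,000 CHF. The incumbents bid zero, their marginal cost once running. The entrants bid 250 CHF/MW, their average cost if called for 16 MW.

Each incumbent is paid 250 CHF for every MW and does best by supplying 200 MW. An entrant would be paid nothing for any volume. These bids form a Nash equilibrium that costs ten times the optimum, and replicating the market does not remove it. With convex costs one would dismiss such an equilibrium in favor of truthful bidding. Here truthful bidding is not allowed.

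### 2.2 Uncertain demand and equilibria

Each participant knows its own cost and capacity, and maximizes expected utility. Bids are placed before $M$ is known.

**Assumption 1.** The demand $M$ is independent of costs and bids. It has a finite mean and a positive density whose logarithm is $\kappa$-Lipschitz in each coordinate.

Fix any $M_0\in\mathbb R^d$, write $\|\cdot\|$ for the $\ell_1$ norm, and put

$$\sigma=\mathbb E\|M-M_0\|,\qquad\theta=\kappa\Delta,\qquad\tau=\gamma\kappa .$$

The Laplace density $\frac\kappa2e^{-\kappa|m-M_0|}$ satisfies Assumption 1 with $\kappa\sigma=1$. Logistic laws also satisfy the assumption, as does any integrable demand plus independent Laplace noise. A pure Gaussian law does not.

A *play* is a joint distribution of costs and bids. It has *total regret at most* $\varepsilon$ if there are $\varepsilon_j\ge0$, with sum $\varepsilon$, such that no participant $j$ gains more than $\varepsilon_j$ in expectation by switching to a bid that depends only on its own cost and capacity. Bayes-Nash equilibria, pure or mixed, have $\varepsilon=0$. So do coarse correlated equilibria. The *loss* of a play is

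$$\mathcal L=\mathbb E\big[J(x;M)-J^\star(M)\big].$$

## 3. Solution approach for nonconvex costs

### 3.1 Ensuring prudent bids

**Definition 1.** A bid $b_j$ is *prudent* if $|b_j'-\hat c_j'|\le\tau$ almost everywhere. The *clipping* of a bid $b_j$ is the prudent bid with derivative $\operatorname{med}(\hat c_j'-\tau,\ b_j',\ \hat c_j'+\tau)$, where $\operatorname{med}$ denotes the median.

**Theorem 1.** *Let Assumption 1 hold.*

*a) Whatever the other participants bid, clipping a bid does not lower its expected utility.*

*b) Suppose that all bids are prudent, or that $D$ is differentiable and the play is a Bayes-Nash equilibrium. Then almost surely, for every $j$,*

$$\hat S_j^-(\lambda_{a(j)}-\tau)\le x_j\le\hat S_j^+(\lambda_{a(j)}+\tau). \tag{4}$$

For $\gamma=0$ the only prudent bid is the true cost, and part a) is the incentive compatibility of VCG. Restricting attention to prudent bids thus extends the usual selection of the truthful equilibrium.

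The proof needs two lemmas. Fix $j$, its cost, the other bids, and all demands except $m=M_a$, where $a=a(j)$. We drop the index $j$. Let $f$ be the conditional density of $m$. Then $|f'|\le\kappa f$ almost everywhere and $f(\pm\infty)=0$, so

$$f(t)\le\kappa\min\{\Pr(m<t),\Pr(m>t)\}. \tag{5}$$

**Lemma 1.** *a) The volumes $x_i(m)$ with $a(i)=a$ and the remainder $m-z_a$ are nondecreasing in $m$. Hence they are Lipschitz, and their derivatives satisfy $\dot x_i\ge0$ and $\sum_{a(i)=a}\dot x_i\le1$.*

*b) For all but countably many $r$ there is a unique $m$ with $m-x(m)=r$. Put $X(r)=x(m)$. Then $X$ is nondecreasing, and $X(r)=S_b^\pm(V'(r))$ for almost every $r$. The sign may depend on $r$ and on the other bids, but not on $j$'s bid $b$.*

*Proof.* a) The dispatch is the unique lexicographic minimizer of the vector formed by the objective in (1) and $-x_1,\dots,-x_N$. This vector is a sum of terms that are convex for the lexicographic order, and partial minimization preserves such convexity. Thus $x(m)$ is the unique minimizer of $\mathbf b(q)+\mathbf V(m-q)$, with $\mathbf V$ lexicographically convex.

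Suppose that $m<m'$ and $q=x(m)>q'=x(m')$. Adding the two optimality inequalities gives

$$\mathbf V(m-q)+\mathbf V(m'-q')<\mathbf V(m-q')+\mathbf V(m'-q),$$

which contradicts convexity. The same argument applies to the remainder, with the participants of product $a$ in the role of $\mathbf V$. These nondecreasing functions sum to $m$, which gives the other claims.

b) By a), $m-x(m)$ is continuous, nondecreasing and onto. This defines $X$ and shows that it is nondecreasing. Where $p=V'(r)$ exists, optimality gives $X(r)\in[S_b^-(p),S_b^+(p)]$. This interval is a single point for all but countably many $p$. It therefore suffices to treat an open interval $T$ on which $V$ is affine with slope $p$.

For $r\in T$, let $\mathbf u(r)=(-x_1,\dots,-x_{j-1})$ in the dispatch of demand $r$ without $j$. Convex combinations of optimal dispatches are optimal on $T$, so $\mathbf u$ is lexicographically convex. Give $r$ the sign $-$ if $\mathbf u(r')<\mathbf u(r)$ for some $r'>r$ in $T$, and the sign $+$ otherwise.

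If the sign is $-$, then $\mathbf u$ is smaller immediately to the right of $r$. If $X(r)>S_b^-(p)$, slightly lowering $j$'s volume would preserve optimality and improve the tie-break. Hence $X(r)=S_b^-(p)$.

If $r$ and some smaller point both have sign $+$, then $\mathbf u\le\mathbf u(r)$ between them. If $X(r)<S_b^+(p)$, slightly raising $j$'s volume would improve the tie-break. Hence $X(r)=S_b^+(p)$. At most one point of $T$ is left over. ∎

Let $R(q)=\inf\{r:X(r)>q\}\in[-\infty,\infty]$. Thus $q+R(q)$ is the demand at which $j$'s volume passes $q$.

**Lemma 2.** *For bounded measurable $\phi$,*

$$\mathbb E\big[(1-\dot x)\,\phi(m-x,x)\big]=\int f(r+X(r))\,\phi(r,X(r))\,dr. \tag{6}$$

*The expected utility of $j$ is*

$$u(b)=\int\!\!\int_0^{X(r)}f(r+k)\big(V'(r)-\hat c'(k)\big)\,dk\,dr-\mathbb E\,w(x), \tag{7}$$

*where*

$$\mathbb E\,w(x)=\int f(r+X(r))\,w(X(r))\,dr+\int_0^sf(q+R(q))\,w(q)\,dq. \tag{8}$$

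*Proof.* Identity (6) is the substitution $r=m-x(m)$. For (8), write $w(x)=(1-\dot x)w(x)+\dot x\,w(x)$. Apply (6) to the first term and substitute $q=x(m)$ in the second. Volumes that are never passed have $R(q)=\pm\infty$ and contribute zero.

For (7), note that

$$V(m)-V(m-x)-\hat c(x)=\int_0^x\big(V'(m-k)-\hat c'(k)\big)dk .$$

Integrate against $f(m)$ and put $r=m-k$. Up to null sets, $k<x(m)$ is equivalent to $r>R(k)$, and hence to $k<X(r)$. ∎

*Proof of Theorem 1.* a) We have $f(q+R(q))=-\int\mathbf 1\{q<X(r)\}f'(r+q)\,dr$. Lemma 2 therefore gives $u(b)=\int U_r(X(r))\,dr$, where, with $p=V'(r)$,

$$U_r(q)=\int_0^q\Big[f(r+k)\big(p-\hat c'(k)\big)+f'(r+k)w(k)\Big]dk-f(r+q)w(q). \tag{9}$$

Since $|f'|w\le\tau f$, the integrand is nonnegative where $\hat c'\le p-\tau$ and nonpositive where $\hat c'\ge p+\tau$. The signs are strict where these inequalities are strict.

By Lemma 1b, clipping replaces $X(r)$ by

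$$\operatorname{med}\big(\hat S^\pm(p-\tau),\ X(r),\ \hat S^\pm(p+\tau)\big).$$

Such a move does not lower the integral in (9). If the volume changes, the last term of (9) vanishes at the new volume by (3). So $U_r$ does not decrease.

b) For prudent bids, (4) follows from (2). In a Bayes-Nash equilibrium, clipping is not profitable. The strict signs above then imply that almost surely, for almost every $r$,

$$\hat S^-(V'(r)-\tau)\le X(r)\le\hat S^+(V'(r)+\tau).$$

If $D$ is differentiable, then so is $V$, because $V$ is convex and is touched from above at each point by a translate of $D$. Hence $V'$ is continuous and $\lambda_a=V'(m-x(m))$.

Let $r$ increase to $m-x(m)$. Since $X(r)\le x(m)$ and $\hat S^-$ is left-continuous, we obtain the first inequality of (4). The second follows from the other side, since $\hat S^+$ is right-continuous. ∎

### 3.2 Efficiency of the procurement auction

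Our sharper bound uses the following structure of the second stage.

**Assumption 2.** Either $d=1$, or $D(y)=\mathbb E\max_i(\alpha_i^\top y+\xi_i)$ for finitely many fixed vectors $\alpha_i$ and random intercepts $\xi_i\in[-\infty,\infty)$.

**Theorem 2.** *Let Assumption 1 hold with $\theta\le1/2$. Consider either*

- *(A) any Bayes-Nash equilibrium, with $D$ differentiable (here $\varepsilon=0$); or*
- *(B) any play with prudent bids and total regret at most $\varepsilon$.*

*(i) For arbitrarily correlated costs,*

$$\mathcal L\le\gamma\big(N\theta+2d\theta+4N\theta^2\big)+2\varepsilon .$$

*(ii) If the cost functions, including capacities, are independent across participants and Assumption 2 holds, then*

$$\mathcal L\le\gamma\Big(H\kappa\sigma+\tfrac12H\theta\big(d+\sqrt{dN}\big)+2d\theta+4N\theta^2\Big)+2\varepsilon . \tag{10}$$

*Here $H=1$ if $d=1$, and otherwise $H$ depends only on the vectors $\alpha_i$.*

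Take one product, Laplace demand and $\varepsilon=0$. Since $2\theta\sqrt N\le1+N\theta^2$, bound (10) gives

$$\mathcal L\le\gamma\,(3+5N\Delta^2/\sigma^2).$$

If $\sigma/(\Delta\sqrt N)\to\infty$, it gives $\mathcal L\le(1+o(1))\gamma$. In words, the whole market then loses at most about one start-up cost. Neither the level of prices nor the market power of the participants enters the bound.

The proof rests on one deviation. Choose a target volume $g\in[0,s]$ with $w(g)=0$, and define

$$\beta(q)=\hat c(q)+\tau\big(|q-g|-g\big),$$

$$\rho(p,q)=\max_y\{py-\beta(y)\}-\big(pq-\beta(q)\big)\ge0 .$$

The bid $\beta$ is prudent. It discounts the volume below the target and marks up the volume above it.

**Lemma 3.** *In the setting of Lemma 2, let $x$ be the volume under any bid $b$. Then*

$$u(\beta)-u(b)\ge\mathbb E\,w(x)+\mathbb E\Big[(1-\dot x)\big(e^{-\theta}\rho(\lambda_a,x)-e^{\theta}\tau|x-g|\big)\Big].$$

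*Proof.* Let $x^\beta$, $Y$ and $R^\beta$ be the analogues of $x$, $X$ and $R$ under $\beta$. Put

$$A_r(q)=\Big|\int_g^qf(r+k)\,dk\Big| .$$

We first bound the cost of partial acceptance under $\beta$. With $p=V'(r)$, Lemma 1b gives

$$Y(r)=\operatorname{med}\big(\hat S^\pm(p-\tau),\ g,\ \hat S^\pm(p+\tau)\big).$$

Hence $w(Y(r))=0$ for almost every $r$, and only the second term of (8) remains. Apply (5), using the upper tail for $q>g$ and the lower tail for $q<g$. This gives

$$
\begin{aligned}
\mathbb E\,w(x^\beta)&\le\tau\int_g^s\Pr\big(m>q+R^\beta(q)\big)dq+\tau\int_0^g\Pr\big(m<q+R^\beta(q)\big)dq\\
&=\tau\int A_r(Y(r))\,dr,
\end{aligned}\tag{11}
$$

where the equality is Fubini's theorem.

Next, $p-\hat c'(k)=p-\beta'(k)+\tau\operatorname{sgn}(k-g)$. The inner integral in (7) therefore changes by

$$\int_X^Yf(r+k)\big(p-\beta'(k)\big)dk+\tau A_r(Y)-\tau A_r(X). \tag{12}$$

The concave function $pq-\beta(q)$ is nondecreasing along the segment from $X$ to its maximizer $Y$. Moreover, $f(r+k)/f(r+X)\in[e^{-\theta},e^\theta]$ for $k\in[0,s]$. So the first term of (12) is at least $e^{-\theta}f(r+X)\rho(p,X)$, and $A_r(X)\le e^\theta f(r+X)|X-g|$.

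Integrate (12) over $r$. By (11), the term $\tau A_r(Y)$ pays for $\mathbb E\,w(x^\beta)$. We obtain

$$u(\beta)-u(b)\ge\mathbb E\,w(x)+\int f(r+X)\big(e^{-\theta}\rho(V'(r),X)-e^\theta\tau|X-g|\big)dr .$$

Finally apply (6), noting that $V'(m-x)=\lambda_a$ wherever both derivatives exist. ∎

It remains to find targets that are close to the efficient dispatch, although each participant must choose its own.

**Lemma 4.** *Under the hypotheses of Theorem 2(ii), there are targets $g_j$, depending only on $j$'s cost function and satisfying $w_j(g_j)=0$, such that*

$$\mathbb E\min_{x^\star}\|x^\star-g\|\le H\Big(\sigma+\tfrac12\Delta\big(d+\sqrt{dN}\big)\Big).$$

*The minimum is over the minimizers $x^\star$ of $\hat J(\cdot\,;M)$.*

*Proof.* We first choose the targets. Let $*$ denote convex conjugation, and let $\bar p$ minimize

$$D^*(p)+\sum_j\mathbb E\,\hat c_j^*(p_{a(j)})-p^\top M_0 .$$

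A minimizer exists, since $D^*$ is lower semicontinuous with bounded domain and the other terms are continuous. By optimality, $M_0=y_0+z(\bar g)$, where $\bar p\in\partial D(y_0)$ and $\bar g_j$ lies between $\mathbb E\hat S_j^-(\bar p_{a(j)})$ and $\mathbb E\hat S_j^+(\bar p_{a(j)})$.

Set $g_j=\hat S_j^\pm(\bar p_{a(j)})$, with deterministic signs. Then $w_j(g_j)=0$ by (3). Switching one sign changes an expected total by at most $\Delta$. We can thus choose the signs so that $\mathbb E z_a(g)$ is within $\Delta/2$ of $z_a(\bar g)$ for each $a$.

The price $\bar p$ certifies that $g$ minimizes $\hat J(\cdot\,;M')$, where $M'=y_0+z(g)$. The $g_j$ are independent, with variances at most $\Delta^2/4$. By the Cauchy-Schwarz inequality,

$$\mathbb E\|M-M'\|\le\sigma+\tfrac12\Delta\big(d+\sqrt{dN}\big).$$

It now suffices to find a minimizer $x^\star$ with $\|x^\star-g\|\le H\|M-M'\|$. We adapt the proximity argument of Cook et al. (1986) and Hochbaum and Shanthikumar (1990). Let $C_a(z_a)$ be the least envelope cost of supplying the total $z_a$, and put

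$$F(z,\mu)=\sum_aC_a(z_a)+D(\mu-z).$$

Cut $\mathbb R^{2d}$ by the coordinate hyperplanes and the hyperplanes $(\alpha_i-\alpha_k)^\top(\mu-z)=0$. If $d=1$, use $\mu-z=0$ in place of the latter. This gives finitely many closed pointed cones. If $u$ and $v$ lie in the same cone, then

$$F(P+u)+F(P+v)\le F(P)+F(P+u+v). \tag{13}$$

For convex functions of one variable, this holds because the two increments have the same sign. For a maximum of affine functions, take pieces active at $P+u$ and at $P+v$. One of them increases at least as much as the other along both $u$ and $v$. Evaluating that piece at $P+u+v$ and the other at $P$ gives (13). Sums and expectations preserve the inequality.

Let $P=(z(g),M')$, and let $\tilde z$ be an optimal vector of totals for $M$. Write $(\tilde z,M)-P$ as a sum of vectors on extreme rays of one cone. Let $u$ collect those with zero $\mu$-component, and let $v$ collect the others. Optimality of $g$ gives $F(P+u)\ge F(P)$. By (13), $P+v=(z^\star,M)$ is then optimal for $M$.

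Let $H$ be the largest ratio $\|z\|/\|\mu\|$ on the finitely many extreme rays with $\mu\ne0$. For $d=1$ it equals 1. The $\mu$-components within a cone agree in sign, so $\|z^\star-z(g)\|\le H\|M-M'\|$. Finally, within each product, pass from $z_a(g)$ to $z_a^\star$ in order of marginal envelope cost. This moves all volumes of that product in the same direction, so $\|x^\star-g\|=\|z^\star-z(g)\|$. ∎

*Proof of Theorem 2.* In both cases (4) holds, by Theorem 1b. It gives $\hat c_j'\ge\lambda_{a(j)}-\tau$ above $x_j$ and $\hat c_j'\le\lambda_{a(j)}+\tau$ below $x_j$. Since $|\beta_j'-\hat c_j'|\le\tau$, we have

$$\rho_j:=\rho_j(\lambda_{a(j)},x_j)\le2\tau\Delta .$$

Write $\dot x_j=\partial x_j/\partial M_{a(j)}$. By Lemma 1a, $\sum_j\dot x_j\rho_j\le2d\tau\Delta$.

Multiply the inequality of Lemma 3 by $e^\theta$, take expectations over all remaining randomness, and sum over $j$. Since $w_j\ge0$ and $1\le e^\theta\le2$,

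$$\mathbb E\sum_j\big(w_j(x_j)+\rho_j\big)\le e^{2\theta}\tau\,\mathbb E\|x-g\|+2d\tau\Delta+2\varepsilon . \tag{14}$$

Let $x^\star$ minimize $\hat J(\cdot\,;M)$. By (2),

$$\lambda^\top\big(z(x^\star)-z(x)\big)\ge D(M-z(x))-D(M-z(x^\star)).$$

Taking $y=x_j^\star$ in the definition of $\rho_j$ therefore gives

$$\sum_j\rho_j\ge\hat J(x;M)-\hat J^\star(M)+\tau\|x-g\|-\tau\|x^\star-g\| . \tag{15}$$

Combine (14) and (15), using $J=\hat J+\sum_jw_j$ and $\hat J^\star\le J^\star$. The terms in $\|x-g\|$ cancel to first order, leaving

$$\mathcal L\le\tau\,\mathbb E\min_{x^\star}\|x^\star-g\|+(e^{2\theta}-1)\tau\,\mathbb E\|x-g\|+2d\tau\Delta+2\varepsilon .$$

We have $e^{2\theta}-1\le4\theta$, $\|x-g\|\le N\Delta$ and $\tau\Delta=\gamma\theta$. The choice $g=0$ proves (i), and the targets of Lemma 4 prove (ii). ∎

### 3.3 Application to two-stage stochastic markets

Suppose that the daily stage is a linear program with a fixed constraint matrix, a random right-hand side and finitely many price scenarios. Suppose also that penalized slacks keep its value finite. By duality, its expected cost satisfies Assumption 2. This covers coupled secondary and tertiary reserves, linearized deficit-probability constraints and DC network constraints.

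If an independent real-time imbalance with a density is added to the remainder, then $D$ is also differentiable. Theorem 2 then applies to every Bayes-Nash equilibrium.

When the weekly demand $M_0$ is public, the TSO can supply the uncertainty itself. It draws a hidden vector $Z$ of independent centered Laplace variables of scale $1/\kappa$. It computes the dispatch and the payments for $M=M_0+Z$, and settles the true remainder in the daily market.

**Corollary 1.** *Suppose that costs are independent, Assumption 2 holds, $\theta\le1/2$, and $\nabla D$ is $\eta$-Lipschitz in the Euclidean norm. In every Bayes-Nash equilibrium, $\mathbb E[J(x;M_0)-J^\star(M_0)]$ is at most the right-hand side of (10), with $\kappa\sigma=d$ and $\varepsilon=0$, plus $2d\eta/\kappa^2$. For $d=1$ and $\gamma,\eta>0$, a suitable $\kappa$ makes this $O(\gamma+\eta\Delta^2+\Delta\sqrt{\gamma\eta N})$.*

*Proof.* Smoothness of $D$ and (2) give

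$$J(x;M_0)\le J(x;M)-\lambda^\top Z+\tfrac\eta2\|Z\|_2^2 .$$

For fixed bids, $\nabla B$ is monotone and $\mathbb EZ=0$, so $\mathbb E\lambda^\top Z\ge0$. Using the optimal dispatch for $M_0$ at demand $M$ gives

$$\mathbb E[J^\star(M)-J^\star(M_0)]\le\tfrac\eta2\mathbb E\|Z\|_2^2 .$$

Add these two bounds to (10), and use $\mathbb E\|Z\|_2^2=2d/\kappa^2$. For $d=1$, take $\theta=\min\{1/2,(\eta\Delta^2/(\gamma N))^{1/4}\}$. ∎

## 4. Tightness and analysis

The term $N\theta^2$ in (10) is what remains of the lock-in of Example 1. A plant early in the merit order expects its last units to be marginal, so it bids below its average cost. A plant late in the order expects its first units to be marginal, so it bids above its average cost. This protects slightly more expensive incumbents.

**Theorem 3.** *Let $N$ be even, $\gamma>0$ and $0<\theta\le1/2$. There is a single-product, single-stage market with Laplace demand and commonly known costs that has a pure Nash equilibrium in prudent bids with*

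$$\mathcal L\ge\gamma\Big(\frac{\min\{1,N\theta\}}{70}+\frac{N\theta^2}{16}\Big).$$

*Proof.* Choose units so that $\Delta=1$ and $\kappa=\theta$. Let $N=2n$ and $f(m)=\frac\kappa2e^{-\kappa|m-n|}$. Put

$$\delta=\frac{\gamma\kappa^2}8,\qquad h_+=\frac{\kappa}{1-e^{-\kappa}},\qquad h_-=h_+-\kappa .$$

Note that $0<h_-\le1\le h_+$. Every plant has capacity 1 and cost $\gamma+vq$ for $q>0$.

- There are $n$ incumbents. They have $v=\delta$ and bid the constant price $p_-=\delta+\gamma h_-$.
- There are $n$ entrants. They have $v=0$ and bid the constant price $p_+=\gamma h_+$.

The price cap is $\Lambda=\delta+\gamma h_+$, so $0<p_-<p_+<\Lambda$. The envelopes have slope $v+\gamma$, so these bids are prudent.

*Best responses.* For $q>0$, formula (9) becomes

$$U_r(q)=(V'(r)-v)\int_r^{r+q}f-\gamma f(r).$$

This is at most $U_r(1)$ if $V'(r)\ge v$, and is negative otherwise. The set where $X(r)>0$ and $V'(r)\ge v$ is upward closed. Hence no bid earns more than $\sup_t\int_t^\infty U_r(1)\,dr$.

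Put $G(r)=\int_r^{r+1}f$ and $h(r)=f(r)/G(r)$, so that

$$U_r(1)=G(r)\big(V'(r)-v-\gamma h(r)\big).$$

Since $f$ is log-concave, $h$ is nondecreasing. It equals $h_-$ for $r\le n-1$ and $h_+$ for $r\ge n$. With $\omega=1-1/h_+$, direct integration gives

$$\int_{n-1}^\infty G=\int_{-\infty}^nG=\frac{1+\omega}2 .$$

For an incumbent, $U_r(1)$ is negative for $r<0$. It is zero on $(0,n-1)$ and on $(2n-1,\infty)$. The proposed bid earns the value of the threshold $t=n-1$. On $(n-1,2n-1)$ we have $U_r(1)=G(r)(p_+-\delta-\gamma h(r))$. This expression changes sign once, from positive to negative. The bid is therefore optimal if the integral of the expression over $(n-1,\infty)$ is nonnegative, that is, if

$$\frac\delta\gamma\le h_+-\frac{2-e^{-\kappa}}{1+\omega}=\frac{2\omega-\kappa(1-\omega)^2}{1-\omega^2}. \tag{16}$$

For an entrant, $U_r(1)$ is zero on $(n,2n-1)$ and positive beyond. The proposed bid earns the value of $t=n$. For $r<n$ we have $U_r(1)\le G(r)(p_--\gamma h(r))$, and this expression also changes sign once, from positive to negative. The bid is optimal if its integral over $(-\infty,n)$ is nonpositive, that is, if

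$$\frac\delta\gamma\le\frac1{1+\omega}-h_-=\kappa-\frac{2\omega}{1-\omega^2}. \tag{17}$$

The exponential series gives

$$\frac\kappa2-\frac{\kappa^2}6\le\omega\le\frac\kappa2-\frac{\kappa^2}6+\frac{\kappa^3}{24}\le\frac\kappa2 .$$

For $\kappa\le1/2$, the right-hand side of (16) is thus at least $\frac23\kappa^2-\frac7{12}\kappa^3\ge\frac38\kappa^2$. That of (17) is at least $\frac13\kappa^2-\frac1{12}\kappa^3-\frac4{15}\kappa^3\ge\frac{19}{120}\kappa^2$. Both exceed $\delta/\gamma$, so the bids form an equilibrium.

*The loss.* Suppose that $0<M<2n$, an event of probability $P=1-e^{-\kappa n}$. Dispatching the entrants first saves $\delta(n-|M-n|)$. The expectation of this saving is $\delta(n-P/\kappa)$.

Suppose in addition that the fractional part of $M$ is at most $1/2$. By symmetry, this joint event has probability $P/2$. Covering the fractional part at the price cap avoids one start-up and saves a further $\gamma-\Lambda/2\ge\gamma/5$ at least. Hence

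$$\mathcal L\ge\gamma\Big(\frac{n\kappa^2}8+\Big(\frac1{10}-\frac\kappa8\Big)P\Big)\ge\gamma\Big(\frac{N\theta^2}{16}+\frac{3P}{80}\Big).$$

The claim follows from $P\ge(1-e^{-1/2})\min\{1,N\theta\}$. ∎

Consider one product, Laplace demand with $\sigma\ge2\Delta$, and an even number of plants with independent costs. By Theorems 2 and 3, the worst loss over equilibria in prudent bids is

$$\Theta\Big(\gamma\Big(\min\Big\{1,\frac{N\Delta}\sigma\Big\}+\frac{N\Delta^2}{\sigma^2}\Big)\Big).$$

This is $O(\gamma)$ exactly when $\sigma$ is at least of order $\Delta\sqrt N$. That is the size of the fluctuation produced by $N$ independent sources, each as large as one plant.

## 5. Conclusion

We analyzed the VCG mechanism when bids must be convex and costs are not. With known demand, it can lock in expensive plants in a market of any size. With independent costs and sufficiently smooth, uncertain demand, a Shapley-Folkman type guarantee holds under strategic bidding. It covers equilibria in prudent bids, and all Bayes-Nash equilibria when the second-stage cost is differentiable. For one product and Laplace demand, we determined the required uncertainty up to a constant factor.

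Our results assume that each plant supplies one product and has a finite cost at every volume up to its capacity. They do not address Gaussian demand, collusion across products, or the existence of equilibria in general. A natural next step is to treat start-up costs shared among several products or periods.
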